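\documentclass[10pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\La}{\mathcal{L}_{\alpha}}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Necessary and sufficient conditions for higher-order convolution
asymptotics of tails $e^{-\alpha t+\chi(t)}$, $\chi\in RV_\rho$, $0<\rho<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract}~~For a distribution $F\in\La$ on $[0,\infty)$, $\alpha>0$, and a fixed
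$n\ge2$, the ratio $\ov{F^{*n}}(nt)/\ov F^{n}(t)$ is compared with the same ratio for a
model tail $\ov G(t)=e^{-\alpha t+\psi(t)}$, where $\psi'\to0$ and
$-\psi''\in RV_{\rho-2}$, $0<\rho<1$. Let $\eps(t)$ decrease to zero, with
$t^{\nu}\eps(t)$ nondecreasing for some $\nu$. The relative difference of the two ratios
is shown to be $O(\eps)$, or $o(\eps)$, if and only if the same is true of the second
differences of $\log(\ov F/\ov G)$ with steps up to $|\psi''|^{-1/2}$. No smoothness,
concavity or regular variation is assumed for $F$. For smooth $\psi$ this yields explicit
expansions of every order, each with its exact condition of validity. The second-order
theorem of Peng and Liao for such tails is a special case.
\end{quote}

\section{Introduction}\label{sec1}

Let $X_1,X_2,\dots$ be independent nonnegative random variables with distribution $F$ and
tail $\ov F=1-F$, and let $F^{*n}$ be the law of $S_n=X_1+\dots+X_n$. For $\alpha>0$ we
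write $F\in\La$ when $\ov F$ never vanishes and $\ov F(t-u)/\ov F(t)\to e^{\alpha u}$ as
$t\to\infty$, for every real $u$. Equivalently,
\begin{equation}\label{eq:L}
\ov F(t)=e^{-\alpha t+\chi(t)},\qquad \chi(t+u)-\chi(t)\to0 .
\end{equation}
The convergence is then locally uniform in $u$, and $\chi(t)=o(t)$; see Bingham et al.\
(1987). If $\chi$ is regularly varying with index $\rho\in(0,1)$, written
$\chi\in RV_\rho$, a large sum comes from summands of nearly equal size, and the natural
quantity to study is
\[
Q_F(t)=\frac{\ov{F^{*n}}(nt)}{\ov F^{\,n}(t)} .
\]

First-order results for such sums have a long history. The class just described was
considered by Cline (1986). Rootz\'en (1987), Balkema et al.\ (1993) and Frisch and
Sornette (1997) treated thin-tailed densities whose logarithm is locally close to a
parabola, and Asmussen et al.\ (2017) recast this theory in terms of tails. Cui et al.\
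(2018) proved that $\ov{F^{*n}}(t)\sim\alpha^{n-1}e^{-\alpha t}(e^{\chi})^{*n}(t)$ whenever
$F\in\La$ and $\int_0^\infty e^{\chi}=\infty$. Converse statements that start from the
moment generating function, under side conditions on the density, are due to Balkema et
al.\ (1995). For saddlepoint expansions in the extreme tail of regular densities, see
Jensen (1988).

The closest earlier result is Theorem 1 of Peng and Liao (2015). They assume that $\chi$ is
eventually differentiable with nonincreasing derivative, and that
$\chi\in2RV_{\rho,\rho_1}$ with auxiliary function $A$, $0<\rho<1$ and $\rho+\rho_1<0$.
With $2t$ in place of $t$, their conclusion can be written as
\begin{equation}\label{eq:PL}
\frac{\ov{F*F}(2t)}{\ov F^{\,2}(t)}
=\sqrt{\frac{\pi t^2}{\rho(1-\rho)\chi(t)}}
\left\{\alpha-\frac{\rho\chi(t)}{t}
-\frac{\alpha(2-\rho)(3-\rho)}{16\rho(1-\rho)\chi(t)}
+o\Big(|A(t)|\chi(t)+\frac1{\chi(t)}+\frac{\chi^{1/2}(t)}{t}\Big)\right\}.
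\end{equation}
These hypotheses are only sufficient. They exclude a case as simple as
$\chi(t)=t^\rho+\log t$, and when they hold the remainder may be larger than both
correction terms.

The aim of this paper is to find the exact condition. We fix a model tail, let $F$ be an
arbitrary member of $\La$, and prove that $Q_F$ agrees with the ratio of the model up to a
given error if and only if certain second differences of $\chi$ agree with those of the
model up to the same error. This holds for each fixed $n\ge2$ and for errors of any
polynomial order. The main work lies in the necessity, where $\chi$ is not known in advance
to be concave or even continuous. We are not aware of an earlier converse with remainder
for $Q_F$. We also compute the terms of all orders for smooth models. When the hazard rate
of $F$ converges, we identify one more term, which \eqref{eq:PL} leaves in its remainder.
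The second class of Peng and Liao (2015), with $e^{\chi}$ regularly varying, is not
considered.

The converse is a rigidity statement for positive approximate solutions of
$f^{*n}(nx)=\lambda f^n(x)$. For $n=2$ this equation was studied, mainly on finite groups,
by Benoist (2022). Our tools are borrowed from elliptic equations: concave envelopes and
Harnack inequalities (Caffarelli and Cabr\'e, 1995), relaxed upper and lower limits (Barles
and Perthame, 1987), and rescaling followed by a Liouville theorem (Simon, 1997).

Section \ref{sec2} contains definitions and two known facts. The results and examples are
stated in Section \ref{sec3}, and the proofs are given in Section \ref{sec4}.

\section{Preliminaries}\label{sec2}

Throughout, $\alpha>0$, $0<\rho<1$ and the integer $n\ge2$ are fixed. The uniform
convergence theorem, Potter's bounds and Karamata's theorem (Bingham et al., 1987) are used
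freely.

\begin{definition}
A \emph{model} is a function $\psi\in C^2[0,\infty)$ with $\psi(0)=0$,
$\psi'(0)\le\alpha/2$, $\psi'(\infty)=0$, $\psi''<0$ and $-\psi''\in RV_{\rho-2}$. We put
\[
\ov G(t)=e^{-\alpha t+\psi(t)},\qquad h=\alpha-\psi',\qquad \sigma=(-\psi'')^{-1/2},\qquad
q=n^{-1/2}(2\pi\alpha^2\sigma^2)^{(n-1)/2}.
\]
\end{definition}

By Karamata's theorem,
\begin{equation}\label{eq:sigma}
\psi\in RV_\rho,\qquad \psi'(t)\sim\frac{\rho\psi(t)}t,\qquad
\sigma^2(t)\sim\frac{t^2}{\rho(1-\rho)\psi(t)} .
\end{equation}
Hence $\sigma(t)\to\infty$, $\sigma(t)=o(t)$, and $\sigma(t+x\sigma(t))\sim\sigma(t)$
locally uniformly in $x$. A function that is eventually $C^2$, with $\psi'\to0$ and
$-\psi''\in RV_{\rho-2}$, equals a model plus a constant for large $t$. The constant plays
no role below, so we also speak of models such as $at^\rho$. Every function in $RV_\rho$ is
asymptotically equivalent to a model.

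\begin{definition}
For $F\in\La$ and a model $\psi$, let $r=\log(\ov F/\ov G)$, so that $r=\chi-\psi$ on
$[0,\infty)$ and $r=0$ on $(-\infty,0)$. Set
\[
\Delta(t,u)=r(t+u\sigma(t))+r(t-u\sigma(t))-2r(t),\qquad
\omega(t)=\sup_{|u|\le1}|\Delta(t,u)| .
\]
\end{definition}

\begin{definition}
A \emph{rate} is a nonincreasing function $\eps:[1,\infty)\to(0,\infty)$ such that
$\eps(t)\to0$ and $t^\nu\eps(t)$ is nondecreasing for some $\nu>0$.
\end{definition}

A rate satisfies $\eps(t+x\sigma(t))\sim\eps(t)$ locally uniformly in $x$. Every regularly
varying function of negative index is asymptotically equivalent to a rate.

Let $Z=(Z_1,\dots,Z_n)$ be a standard Gaussian vector in the hyperplane
$z_1+\dots+z_n=0$. Its density with respect to $dz_1\cdots dz_{n-1}$ is
$n^{1/2}(2\pi)^{-(n-1)/2}e^{-|z|^2/2}$, where $|z|^2=\sum_{i\le n}z_i^2$. Each $Z_i$ has
the law $\gamma=N(0,v)$ with $v=1-1/n$, and $\E Z_iZ_j=-1/n$ for $i\ne j$. We write
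$Tf(x)=\E f(x+Z_1)$.

Second-order regular variation is needed only for the comparison with \eqref{eq:PL}. The
notation $\chi\in2RV_{\rho,\rho_1}$, $\rho_1\le0$, means that
$(\chi(tx)/\chi(t)-x^\rho)/A(t)\to x^\rho\int_1^xs^{\rho_1-1}ds$ for all $x>0$, where
$A(t)\to0$ and $A$ eventually has constant sign.

\begin{lemma}\label{lem:HJ}
\emph{(Hua and Joe, 2011)} If $\chi\in2RV_{\rho,\rho_1}$ with $\rho_1<0$, then
$|A|\in RV_{\rho_1}$ and $\chi(t)=at^\rho(1+A(t)/\rho_1+o(A(t)))$ for some $a>0$.
\end{lemma}

Write $\Delta_y^2f(x)=f(x+y)+f(x-y)-2f(x)$. For every positive integer $N$,
\begin{equation}\label{eq:subdiv}
\Delta_y^2f(x)=\sum_{|j|<N}(N-|j|)\,\Delta^2_{y/N}f(x+jy/N).
\end{equation}
The next lemma is a form of the inequality of Whitney (1957).

\begin{lemma}\label{lem:W}
Let $f$ be locally bounded on an interval $J\supset[0,2]$, with $f(0)=f(1)=0$. If
$|\Delta_y^2f(x)|\le M$ whenever $|y|\le1$ and $x\pm y\in J$, then
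$|f(x)|\le CM(1+x^2)$ on $J$, with $C$ absolute.
\end{lemma}

Indeed, for $x\in[0,1]$, reflecting the nearer endpoint through $x$ gives
$2|f(x)|\le\sup_{[0,1]}|f|+M$, so $|f|\le M$ on $[0,1]$. Reflection through $1$ gives
$|f|\le2M$ on $[1,2]$. It remains to sum the second differences of step $1$ twice.

\section{Main results}\label{sec3}

The first theorem compares an arbitrary member of $\La$ with a model.

\begin{theorem}\label{th1}
Let $F\in\La$, let $\psi$ be a model and let $\eps$ be a rate.
\begin{itemize}
\item[(i)] We have $Q_G\sim q$. Moreover $Q_F\sim Q_G$ if and only if $\omega(t)\to0$, and
in that case $\chi\sim\psi$.
\item[(ii)] $Q_F(t)=Q_G(t)\{1+O(\eps(t))\}$ if and only if $\omega(t)=O(\eps(t))$.
\item[(iii)] For each $\kappa\in\R$,
\[
Q_F(t)=Q_G(t)\Big\{1+\frac{n-1}{2}\,\kappa\,\eps(t)+o(\eps(t))\Big\}
\]
if and only if $\Delta(t,u)/\eps(t)\to\kappa u^2$ uniformly for $|u|\le1$. In particular,
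$Q_F=Q_G\{1+o(\eps)\}$ if and only if $\omega=o(\eps)$.
\item[(iv)] If $\omega=O(\eps)$ and $F$ has, on some half-line $(t_0,\infty)$, a density
$f\sim\alpha\ov F$, then
\[
Q_F(t)=Q_G(t)\big\{1+n\,\E[r(t+\sigma(t)Z_1)-r(t)]+o(\eps(t))\big\}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
The conditions on $\omega$ and $\Delta$ do not involve $n$. So each asymptotic relation in
(i)--(iii) holds for all $n\ge2$ once it holds for one. Also, regular variation of $\chi$ is
a conclusion: if $F\in\La$ and $Q_F\in RV_{(n-1)(1-\rho/2)}$, there is a model with
$q\sim Q_F$, and (i) gives $\chi\in RV_\rho$.
\end{remark}

To make the expansions explicit, put $\lambda_k=\sigma^k\psi^{(k)}$ and
$\tau=1/(h\sigma)$. Let $B_j=B_j(t)$ be the expectation of the coefficient of $s^{2j}$ in
the formal power series
\begin{equation}\label{eq:series}
\prod_{i=1}^{n-1}\Big(1-\tau\sum_{k\ge2}\frac{\lambda_k(sZ_i)^{k-1}}{(k-1)!}\Big)
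\exp\Big(\sum_{k\ge3}\frac{\lambda_ks^{k-2}}{k!}\sum_{i=1}^nZ_i^k\Big).
\end{equation}
It is a polynomial in $\tau,\lambda_3,\dots,\lambda_{2j+2}$, and $B_0=1$.

\begin{theorem}\label{th2}
Let $N\ge1$, and let $\psi$ be a model that is eventually $C^{2N+2}$, with
$\psi^{(k)}(t)=O(\psi(t)/t^k)$ for $k\le2N+2$. Let $F\in\La$, and let $\eps$ be a rate with
$\psi^{-N}=O(\eps)$. Then
\begin{equation}\label{eq:exp}
\frac{\ov{F^{*n}}(nt)}{\ov F^{\,n}(t)}
=\frac{(2\pi h^2(t)\sigma^2(t))^{(n-1)/2}}{\sqrt n}
\Big\{\sum_{j=0}^{N-1}B_j(t)+O(\eps(t))\Big\}
\end{equation}
holds if and only if $\omega=O(\eps)$. If $\psi^{-N}=o(\eps)$, it holds with remainder
$o(\eps)$ if and only if $\omega=o(\eps)$. Here $B_j=O(\psi^{-j})$, and
\begin{equation}\label{eq:B1}
B_1=\frac{(n-1)^2}{8n}\big(\lambda_4-4\tau\lambda_3\big)
+\frac{(n-1)(n-2)}{12n}\big(\lambda_3^2-6\tau^2\big).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
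Let $F\in\La$ and $a>0$, and compute $\omega$ with the model $at^\rho$. Let $\eps$ be a rate
with $t^{-1}+t^{-2\rho}=o(\eps(t))$, and put
\[
\beta_n=\frac{(n-1)(2-\rho)\big(5n-1-(n+1)\rho\big)}{24\,n\,\rho(1-\rho)} .
\]
Then $\omega=o(\eps)$ is necessary and sufficient for
\begin{equation}\label{eq:cor}
\frac{\ov{F^{*n}}(nt)}{\ov F^{\,n}(t)}
=\frac1{\sqrt n}\Big(\frac{2\pi t^{2-\rho}}{a\rho(1-\rho)}\Big)^{(n-1)/2}
(\alpha-a\rho t^{\rho-1})^{n-1}\Big\{1-\frac{\beta_n}{at^\rho}+o(\eps(t))\Big\}.
\end{equation}
\end{corollary}

\begin{remark}
Corollary \ref{cor} contains the theorem of Peng and Liao. Suppose only that $F\in\La$ and
$\chi\in2RV_{\rho,\rho_1}$ with $\rho+\rho_1<0$. By Lemma \ref{lem:HJ},
$\chi(t)-at^\rho\sim A(t)\chi(t)/\rho_1$, which is regularly varying up to sign. As
$\sigma(t)=o(t)$, we get $\omega=o(|A|\chi)$. Take $n=2$ and
$\eps\sim|A|\chi+1/\chi+\chi^{1/2}/t$. Since $at^\rho=\chi(t)(1+O(A(t)))$ and $A=o(\eps)$,
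\eqref{eq:cor} becomes \eqref{eq:PL}. Differentiability and concavity have not been used.
\end{remark}

\begin{example}
Let $\ov F(t)=Ct^\zeta e^{-\alpha t+at^\rho}$ with $C,a>0$ and $\zeta\ne0$, or let
$\ov F(t)=e^{-\alpha t+t^\rho\log t}$, for large $t$. Then $\rho_1=-\rho$ and $\rho_1=0$
respectively, so the condition $\rho+\rho_1<0$ fails. In both cases $\chi$ is itself a
smooth model, and \eqref{eq:exp} holds with $\psi=\chi$ and remainder $O(\chi^{-N})$ for
every $N$.
\end{example}

\begin{example}
Let $\chi=\psi+b\cos\sqrt\psi$ for large $t$, with $\psi$ and $b$ as specified below, and put
$\mu^2=\rho/(4(1-\rho))$, $\mu>0$. By \eqref{eq:sigma},
$\sqrt{\psi(t+x\sigma(t))}-\sqrt{\psi(t)}\to\mu x$ locally uniformly. In both cases below,
\[
\Delta(t,u)=b\,\{2(\cos\mu u-1)\cos\sqrt{\psi}+o(1)\},\qquad
\chi''=-\sigma^{-2}\{1+\mu^2b\cos\sqrt\psi+o(1)\}.
\]

(a) Let $\rho+\rho_1\ge0$. Take $\psi(t)=t^\rho+\log t$, $t^\rho+t^{\rho+\rho_1}$ or
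$t^\rho\log t$ according as $\rho_1=-\rho$, $-\rho<\rho_1<0$ or $\rho_1=0$, and let
$b\in(0,\mu^{-2})$ be constant. Then $\chi$ is eventually concave and belongs to
$2RV_{\rho,\rho_1}$, but $\omega\not\to0$. By Theorem \ref{th1}(i), even the leading term of
\eqref{eq:PL} is false. So for $\rho+\rho_1\ge0$, concavity and second-order regular
variation do not suffice.

(b) Let $\max(-\rho,\rho-1)<\rho+\rho_1<0$, $\psi(t)=t^\rho+t^{\rho+\rho_1}$ and
$b(t)=t^{\rho+\rho_1}/\log t$. All hypotheses of Peng and Liao hold, with $|A|\chi$ of order
$t^{\rho+\rho_1}$. Theorems \ref{th1}(iv) and \ref{th2} give
\[
Q_F(t)=\frac1{\sqrt n}\Big(\frac{2\pi\alpha^2t^2}{\rho(1-\rho)\chi(t)}\Big)^{(n-1)/2}
\Big\{1-n\big(1-e^{-v\mu^2/2}\big)b(t)\cos\sqrt{\psi(t)}+o(b(t))\Big\}.
\]
The true second-order term oscillates, and its amplitude dominates both corrections in
\eqref{eq:PL}.
\end{example}

\section{Proofs}\label{sec4}

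We begin with five lemmas. The letters $C,c$ denote positive constants that do not depend on
$t$, estimates are meant for large $t$, and $\sigma$ stands for $\sigma(t)$.

For $x\in\R^{n-1}$ put $x_n=nt-x_1-\dots-x_{n-1}$ and $z_i=(x_i-t)/\sigma$, $i\le n$. Sums
over $i$ run from $1$ to $n$ unless marked otherwise. Let $D_t$ be the union of the cubes
$k+(0,1]^{n-1}$, $k\in\mathbb Z^{n-1}$, that meet $\{\min_{i\le n}x_i>t/2\}$. On $D_t$ we have
$t/3<x_i<nt$ for all $i\le n$. Let
\[
E_t=\Big\{y\in[0,\infty)^n:\ \sum y_i=nt,\ \min y_i\le t/2\Big\}.
\]
By Taylor's formula and the regular variation of $-\psi''$,
\begin{equation}\label{eq:gauss}
\sum\psi(x_i)-n\psi(t)\to-\frac{|z|^2}2\ \text{ locally uniformly in }z,\qquad
\sum\psi(x_i)-n\psi(t)\le-c|z|^2\ \text{ on }D_t .
\end{equation}
Since $\psi$ is concave and belongs to $RV_\rho$, and $s^\rho$ is strictly concave,
\begin{equation}\label{eq:edge}
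\sum\psi(y_i)\le\psi(t/2)+(n-1)\psi\Big(\frac{nt-t/2}{n-1}\Big)\le(n-c)\psi(t),
\qquad y\in E_t .
\end{equation}
The first lemma is a localized form of the reduction in Theorem 1.1 of Cui et al.\ (2018).

\begin{lemma}\label{lem:loc}
Let $F\in\La$ and $X'=(X_1,\dots,X_{n-1})$. Uniformly over the cubes $I$ of $D_t$,
\begin{equation}\label{eq:cube}
\frac{\PP(S_n>nt,\ X'\in I)}{\ov F^{\,n}(t)}
=(1+o(1))\,\alpha^{n-1}\int_I\exp\Big(\sum\chi(x_i)-n\chi(t)\Big)dx .
\end{equation}
Moreover,
\begin{equation}\label{eq:out}
\frac{\PP(S_n>nt,\ X'\notin D_t)}{\ov F^{\,n}(t)}
\le Ct^n\sup_{y\in E_t}\exp\Big(\sum\chi(y_i)-n\chi(t)\Big).
\end{equation}
Both estimates are uniform over the distributions with tails
$\ov F_\theta=\ov F^{\,\theta}\,\ov G^{\,1-\theta}$, $0\le\theta\le1$, for which $\chi$ is
replaced by $\psi+\theta r$.
\end{lemma}

\noindent{\bf Proof.} Let $\Lambda(ds)=F(ds)/\ov F(s)$. The left side of \eqref{eq:cube}
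equals
\[
\int_I\exp\Big(\sum\chi(x_i)-n\chi(t)\Big)\Lambda(dx_1)\cdots\Lambda(dx_{n-1}),
\]
and by \eqref{eq:L} the exponent varies by $o(1)$ on $I$. The mass $\Lambda(s,s+u]$ lies
between $1-\ov F(s+u)/\ov F(s)$ and $\ov F(s)/\ov F(s+u)-1$. Cutting $(k,k+1]$ into short
pieces therefore shows that $\Lambda(k,k+1]\to\alpha$. This proves \eqref{eq:cube}.

On the event in \eqref{eq:out} there is $y\in E_t$ with $X_i\ge y_i$ for all $i\le n$. Take
$y=(X',nt-S_{n-1})$ if $S_{n-1}\le nt$, and $y=(ntX'/S_{n-1},0)$ otherwise. There are
$O(t^n)$ possible vectors $(\lfloor y_i\rfloor)$, and
$\PP(X_i\ge\lfloor y_i\rfloor)\le\ov F(y_i-2)\le C\ov F(y_i)$. A union bound gives
\eqref{eq:out}. Finally, the proof uses only bounds on the increments of $\chi$, and these
hold uniformly for $\theta\chi+(1-\theta)\psi$. \qed

\medskip
The next lemma is the qualitative converse.

\begin{lemma}\label{lem:first}
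If $F\in\La$ and $Q_F\sim q$, then $\omega(t)\to0$.
\end{lemma}

\noindent{\bf Proof.} The function $\tilde\chi(t)=\int_t^{t+1}\chi(s)ds$ is continuous, and
$\tilde\chi-\chi$ is bounded and tends to zero. So $\tilde\chi$ may replace $\chi$ on the
right of \eqref{eq:cube} and \eqref{eq:out}. Fix $\delta\in(0,1/4)$ and put
$w=w_\delta=\tilde\chi-(1-\delta)\psi$, so that $w(t)=o(t)$. For an affine function $\ell$,
let $g=\ell-w$ on $[0,\infty)$ and $g=0$ on $(-\infty,0)$. Whenever $x_i\ge0$ and
$\sum x_i=nt$,
\begin{equation}\label{eq:split}
\sum\tilde\chi(x_i)-n\tilde\chi(t)
=(1-\delta)\Big(\sum\psi(x_i)-n\psi(t)\Big)+ng(t)-\sum g(x_i).
\end{equation}
From $Q_F\sim q$, \eqref{eq:cube} and \eqref{eq:gauss} we obtain, for each fixed $L$ and
uniformly in $\ell$,
\begin{equation}\label{eq:A}
\E\Big[e^{\delta|Z|^2/2-\sum g(t+\sigma Z_i)};\ \max|Z_i|\le L\Big]\le(1+o(1))e^{-ng(t)} .
\end{equation}
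If $\ell\ge w$ on $[0,\infty)$, then also, uniformly in such $\ell$,
\begin{equation}\label{eq:B}
e^{-ng(t)}\le\E\Big[e^{\delta|Z|^2/2-\sum g(t+\sigma Z_i)}\Big]+o(1).
\end{equation}
To see this, multiply $Q_F(t)/q(t)$ by $e^{-ng(t)}$. As $g\ge0$, the contribution from
outside $D_t$ is $O(t^ne^{-c\psi(t)})$ by \eqref{eq:out}, \eqref{eq:split} and
\eqref{eq:edge}. On $D_t$ the factor $e^{-\sum g(x_i)}$ is at most $1$, while the factor
containing $\psi$ converges to $e^{-(1-\delta)|z|^2/2}$ in $L^1(dz)$ by \eqref{eq:gauss}.

\smallskip
\emph{Step 1: a maximum principle.} We have
$\E e^{\delta|Z|^2/2}=(1-\delta)^{-(n-1)/2}\ge1+\delta/2$, and the event $\max|Z_i|>L$
contributes at most $Ce^{-cL^2}$, with constants depending only on $n$. So we can fix a
positive integer $L=L(\delta)$ such that
\begin{equation}\label{eq:Lsize}
\E\big[e^{\delta|Z|^2/2};\ \max|Z_i|\le L\big]>1,\qquad
L=O\big(\sqrt{\log(1/\delta)}\big)\ \text{ as }\delta\to0 .
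\end{equation}
By \eqref{eq:A} there is $t_0$, independent of $\ell$, with the following property:
\begin{equation}\label{eq:MP}
\text{for $t\ge t_0$, the maximum of $g$ on $[t-L\sigma(t),t+L\sigma(t)]$ is not attained at $t$.}
\end{equation}
For $\lambda>0$, the function $w(s)+\lambda s$ tends to infinity, so it has a global minimum.
By \eqref{eq:MP} with $\ell(s)=-\lambda s$, the minimum is attained in $[0,t_0]$. Letting
$\lambda\downarrow0$ shows that $w_\delta$ is bounded below. The same holds for
$w_{\delta/2}$, and hence $w=w_{\delta/2}+\delta\psi/2\to\infty$.

\smallskip
\emph{Step 2: a Harnack inequality.} Let $\ell\ge w$ and $\phi=1-e^{-g}\in[0,1]$. All
estimates in this step are uniform in $\ell$. The left side of \eqref{eq:B} is at least
$1-n\phi(t)$, and the integrand on the right is at most
$e^{\delta|Z|^2/2}-\phi(t+\sigma Z_1)$. In \eqref{eq:A}, which holds with any fixed
truncation level, the integrand is at least $1-\sum\phi(t+\sigma Z_i)$, and
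$e^{-ng(t)}\le1-\phi(t)$. Therefore, with $C_1$ depending only on $n$,
\[
\E\phi(t+\sigma Z_1)\le n\phi(t)+C_1\delta+o(1),\qquad
\phi(t)\le n\,\E\phi(t+\sigma Z_1)+o(1).
\]
Put $\Phi(x)=\phi(t+x\sigma)$ and apply these bounds at $t+x\sigma$. Since
$\sigma(t+x\sigma)\sim\sigma$, the change of scale alters the Gaussian law by $o(1)$ in total
variation. So, locally uniformly in $x$,
\[
T\Phi\le n\Phi+C_1\delta+o(1),\qquad \Phi\le nT\Phi+o(1).
\]
As $0\le\Phi\le1$, the first bound can be iterated:
$T^2\Phi\le n^2\Phi+(n+1)C_1\delta+o(1)$. For $|x-x'|\le1$ the density of $N(x',v)$ is at
most $\sqrt2e^{1/(2v)}<4$ times that of $N(x,2v)$, so $T\Phi(x')\le4T^2\Phi(x)$. Hence there
is $K\ge1$, \emph{depending only on $n$}, such that $\Phi(x')+\delta\le K(\Phi(x)+\delta)$
for large $t$, whenever $x,x'\in[-2L,2L]$ and $|x-x'|\le1$. Thus
\begin{equation}\label{eq:H}
\phi(s)+\delta\le K^j(\phi(t)+\delta)\qquad\text{for }|s-t|\le j\sigma(t),\quad j=1,\dots,2L .
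\end{equation}

\smallskip
\emph{Step 3: the concave envelope.} Given a large $t$, let $\ell$ be a supporting line at $t$
of the least concave majorant of $w$. Since $w\to\infty$ and $w(s)=o(s)$, the slope of $\ell$
is positive and tends to $0$ as $t\to\infty$, and $\ell(0)\to\infty$. The function $g\ge0$ is
continuous on $[0,\infty)$ and grows linearly. It has zeros $t_1,t_2$ with
$0\le t_1\le t\le t_2$, for otherwise a slight tilt of $\ell$ would give an affine majorant
of $w$ that is smaller at $t$. Also $t_1\to\infty$, because $w(t_1)\ge\ell(0)$.

Let $t^*$ maximize $g$ on $[t_1,t_2]$. By \eqref{eq:MP},
$|t^*-t_i|\le L\sigma(t^*)\le2L\sigma(t_i)$ for $i=1$ or $i=2$. Applying \eqref{eq:H} at
$t_i$ gives $\phi(t)+\delta\le\phi(t^*)+\delta\le K^{2L}\delta$. Applying it again at $t$
gives
\[
\phi(s)\le\vartheta:=K^{2L+1}\delta\qquad\text{for }|s-t|\le\sigma(t).
\]
By \eqref{eq:Lsize}, $\vartheta\to0$ as $\delta\to0$. Once $\vartheta\le1/2$, we have
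$0\le g\le2\vartheta$ on this interval. Since $r=\ell-g-\delta\psi+o(1)$ there,
$\limsup\omega(t)\le4\vartheta+\delta$. Now let $\delta\to0$. \qed

\medskip
In the next three lemmas, $F\in\La$ and $m$ is a rate with $\omega=O(m)$. We put
\[
p(t)=\frac{r(t+\sigma)-r(t)}{\sigma},\qquad
V_t(x)=\frac{r(t+x\sigma)-r(t)-p(t)x\sigma}{m(t)},\qquad
\eta(t)=\log\frac{Q_F(t)}{Q_G(t)} .
\]

\begin{lemma}\label{lem:aff}
We have $|V_t(x)|\le C(1+x^2)$ when $t+x\sigma\in[t/3,nt]$, and
$|V_t(x)|\le C(1+|x|)^{C}$ for all real $x$. Moreover $p=o(m)$ and $r=o(\psi)$.
\end{lemma}

\noindent{\bf Proof.} For $s\in[t/3,nt]$ we have $\sigma(s)\ge c\sigma(t)$ and
$\omega(s)\le Cm(t)$. By \eqref{eq:subdiv}, the second differences of $V_t$ with step at most
$1$ are bounded on the corresponding interval. As $V_t(0)=V_t(1)=0$, Lemma \ref{lem:W} gives
the first bound.

Use this bound for $V_t$ and for $V_{2t}$. By \eqref{eq:sigma}, both $tp(t)$ and $tp(2t)$
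equal $r(2t)-r(t)+O(m(t)\psi(t))$. Since $r(t)=o(t)$, it follows that $p(t)\to0$ and
\[
|p(t)|\le\sum_{j\ge0}|p(2^jt)-p(2^{j+1}t)|
\le Cm(t)\sum_{j\ge0}\frac{\psi(2^jt)}{2^jt}\le Cm(t)\frac{\psi(t)}t=o(m(t)).
\]
Consequently $\sup_{t\le s\le2t}|r(s)-r(t)|=o(\psi(t))$. Summing over dyadic intervals gives
$r=o(\psi)$, because $\rho>0$. Finally, if $t+x\sigma\notin[t/3,nt]$, then $|x|\ge t^{\rho/3}$
and $|V_t(x)|\le Ct(1+|x|)/m(t)$. As $m(t)\ge ct^{-\nu}$, the second bound follows. \qed

\medskip
We now linearize $\eta$ by interpolating between the two tails. No derivative of $r$ is
needed for this.

\begin{lemma}\label{lem:lin}
We have $Q_F\sim Q_G\sim q$. There are probability measures $\pi_{t,x}$ such that, locally
uniformly in $x$,
\begin{equation}\label{eq:lin}
\frac{\eta(t+x\sigma)}{n\,m(t)}=\int\big(V_t(x+y)-V_t(x)\big)\,\pi_{t,x}(dy)+o(1).
\end{equation}
As $t\to\infty$ with $x$ bounded, they have the following properties.
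\begin{itemize}
\item[(a)] $\pi_{t,x}\to\gamma$ weakly, and each absolute moment of $\pi_{t,x}$ stays bounded.
\item[(b)] For each $R$, eventually $\pi_{t,x}\ge\gamma/(2n)$ as measures on $[-R,R]$.
\item[(c)] If $F$ eventually has a density $f\sim\alpha\ov F$, then $\pi_{t,x}\to\gamma$ in
total variation.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} Let the $X_i$ have tail $\ov F_\theta=\ov Ge^{\theta r}$, as in Lemma
\ref{lem:loc}, and let $\PP_{\theta,t}$ denote probability given $S_n>nt$. All estimates
below are uniform in $\theta\in[0,1]$. Put
\[
Y=\frac{(n-1)t-S_{n-1}}{\sigma},\qquad U=S_n-nt,\qquad
\pi_t=\int_0^1\PP_{\theta,t}(Y\in\cdot\,)\,d\theta .
\]
Note that $Y$ is the coordinate $z_n$ of the point $x=X'$.

Replacing the summands one at a time gives
\[
\ov{F_{\theta'}^{*n}}(nt)-\ov{F_\theta^{*n}}(nt)
=\sum_{k=0}^{n-1}\int_{[0,nt]}(\ov F_{\theta'}-\ov F_\theta)(nt-s)\,
\big(F_{\theta'}^{*k}*F_\theta^{*(n-1-k)}\big)(ds).
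\]
The function $r$ has bounded variation on bounded intervals. So, as $\theta'\to\theta$, we
have $F_{\theta'}\to F_\theta$ in total variation on $[0,nt]$, and
$(\ov F_{\theta'}-\ov F_\theta)/(\theta'-\theta)\to r\ov F_\theta$ uniformly there. Hence
$\frac{d}{d\theta}\log Q_{F_\theta}(t)=n\,\E_{\theta,t}[r(t+\sigma Y)-r(t)]$, and we obtain the
exact identity
\begin{equation}\label{eq:exact}
\eta(t)=n\int\big(r(t+y\sigma)-r(t)\big)\,\pi_t(dy).
\end{equation}

If $S_n>nt+u$ with $u\ge0$, some summand exceeds $t+u/n$. By \eqref{eq:L},
$\ov F_\theta(s+u)\le Ce^{-\alpha u/2}\ov F_\theta(s)$ for $s\ge t$. Therefore
\[
\PP(S_n>nt+u)\le n\,\E\,\ov F_\theta\big(\max(nt-S_{n-1},t)+u/n\big)
\le Ce^{-\alpha u/(2n)}\,\PP(S_n>nt).
\]
So each moment of $U$ under $\PP_{\theta,t}$ is bounded. By exchangeability,
$\sigma\E_{\theta,t}Y=-v\,\E_{\theta,t}U$, whence
\begin{equation}\label{eq:mean}
\sigma\int y\,\pi_t(dy)=O(1).
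\end{equation}

For $F_\theta$, the exponent in \eqref{eq:cube} is
\begin{equation}\label{eq:expo}
\sum\psi(x_i)-n\psi(t)+\theta m(t)\sum V_t(z_i).
\end{equation}
By \eqref{eq:gauss} and Lemma \ref{lem:aff}, it tends to $-|z|^2/2$ locally uniformly and is
at most $C-c|z|^2$ on $D_t$. Since $r=o(\psi)$, \eqref{eq:edge} shows that the right side of
\eqref{eq:out} is $O(e^{-c\psi(t)})$. Dominated convergence now gives $Q_{F_\theta}\sim q$.
In the $z$-coordinates the cubes have side $1/\sigma\to0$, so it also gives
$\pi_t\to\gamma$ weakly. The Gaussian bound controls the moments of $Y$ on $\{X'\in D_t\}$. The
complementary event has conditional probability $O(e^{-c\psi(t)})$, and $|\sigma Y|\le nt+U$.
By the Cauchy--Schwarz inequality it contributes $o(1)$ to each moment. Thus $\pi_t$
satisfies (a).

As $\ov F^{\,\theta}$ is nonincreasing, the product rule gives
$F_\theta(ds)\ge(1-\theta)h(s)\ov F_\theta(s)\,ds$. In view of \eqref{eq:expo}, the conditional
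law of $(z_1,\dots,z_{n-1})$ dominates a measure whose density converges locally uniformly to
$(1-\theta)^{n-1}$ times the density of $Z$. Since $\int_0^1(1-\theta)^{n-1}d\theta=1/n$, the
measure $\pi_t$ satisfies (b) with any constant below $1/n$ in place of $1/(2n)$. Under the
hypothesis of (c), $F_\theta$ has hazard rate $\theta f/\ov F+(1-\theta)h\to\alpha$. The
conditional density on $D_t$ then converges locally uniformly to that of $Z$, so $\pi_t$
satisfies (c).

Finally, put $t'=t+x\sigma$ and let $\pi_{t,x}$ be the image of $\pi_{t'}$ under multiplication
by $\sigma(t')/\sigma(t)$. This factor tends to $1$, so (a)--(c) hold. Write \eqref{eq:exact} at
$t'$ in terms of $V_t$. By \eqref{eq:mean}, the linear part contributes $O(|p(t)|)=o(m(t))$,
and \eqref{eq:lin} follows. \qed

\begin{lemma}\label{lem:blow}
Let $t_k\to\infty$ and $\kappa\in\R$. If
$\eta(t_k+x\sigma(t_k))/m(t_k)\to(n-1)\kappa/2$ locally uniformly in $x$, then
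$V_{t_k}(x)\to\kappa(x^2-x)/2$ locally uniformly. In particular
$\Delta(t_k,u)/m(t_k)\to\kappa u^2$ uniformly for $|u|\le1$.
\end{lemma}

\noindent{\bf Proof.} Put $W_k(x)=V_{t_k}(x)-\kappa(x^2-x)/2$. These functions vanish at $0$
and $1$ and have a common polynomial bound. By \eqref{eq:lin} and Lemma \ref{lem:lin}(a),
\begin{equation}\label{eq:harm}
W_k(x)=\int W_k(x+y)\,\pi_{t_k,x}(dy)+o(1)
\end{equation}
locally uniformly. It suffices to show that every subsequence has a further subsequence along
which $W_k\to0$ locally uniformly. The functions $TW_k$ are locally bounded and equicontinuous,
so we may assume that $TW_k\to H$ locally uniformly. The $W_k$ themselves need not be
equicontinuous, and we introduce
\[
W^+(x)=\limsup_{k\to\infty,\ x'\to x}W_k(x'),\qquad
W^-(x)=\liminf_{k\to\infty,\ x'\to x}W_k(x').
\]
These functions are semicontinuous and polynomially bounded.

Let $x_k\to x$ and $c_0=1/(2n)$. By Lemma \ref{lem:lin}(b), if $R_k\to\infty$ slowly enough,
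then $\pi_k'=\pi_{t_k,x_k}-c_0\gamma|_{[-R_k,R_k]}$ is eventually a positive measure. It
converges weakly to $(1-c_0)\gamma$ and has bounded moments. Skorokhod's representation, uniform
integrability and Fatou's lemma give
\[
\limsup_k\int W_k(x_k+y)\,\pi_k'(dy)\le(1-c_0)TW^+(x),
\]
and the lower limit is likewise at least $(1-c_0)TW^-(x)$. Hence \eqref{eq:harm} yields
\[
W^+\le c_0H+(1-c_0)TW^+,\qquad W^-\ge c_0H+(1-c_0)TW^- .
\]
The difference $J=W^+-W^-\ge0$ therefore satisfies $J\le(1-c_0)^jT^jJ$ for every $j$. For fixed
$x$, $T^jJ(x)$ grows at most polynomially in $j$, so $J=0$.

It follows that $W_k$ converges locally uniformly to a continuous function $W$ of polynomial
growth, and $W=TW$ by \eqref{eq:harm}. In the sense of tempered distributions,
$(1-e^{-v\xi^2/2})\widehat W=0$. So $\widehat W$ is supported at the origin and $W$ is a
polynomial. If its degree were $d\ge2$, then $TW-W$ would be a nonzero polynomial of degree
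$d-2$. Thus $W$ is affine, and $W(0)=W(1)=0$ forces $W=0$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th1}.} Choose $\nu$ such that $t^\nu\eps(t)$ is
nondecreasing. The function $\omega$ is locally bounded. Whenever $\omega\to0$, the formula
\begin{equation}\label{eq:m}
m(t)=\sup_{s\ge1}\ \max\{\omega(s),\eps(s)\}\min\{1,(s/t)^\nu\}
\end{equation}
defines a rate with the same exponent $\nu$, and $m\ge\omega$.

(i) Lemma \ref{lem:lin} with $F=G$ gives $Q_G\sim q$. If $Q_F\sim Q_G$, then $\omega\to0$ by
Lemma \ref{lem:first}. If $\omega\to0$, Lemmas \ref{lem:aff} and \ref{lem:lin} with the rate
\eqref{eq:m} give $\chi\sim\psi$ and $Q_F\sim Q_G$.

(ii) If $\omega=O(\eps)$, take $m=\eps$ and $x=0$ in \eqref{eq:lin}. Lemmas \ref{lem:aff} and
\ref{lem:lin}(a) give $\eta=O(\eps)$. Conversely, let $\eta=O(\eps)$. Then $\omega\to0$ by (i),
and we take $m$ from \eqref{eq:m}. We claim that, for some $M\ge1$,
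\begin{equation}\label{eq:half}
\omega(s)\le M\eps(s)+m(s)/2\qquad\text{for all }s\ge1 .
\end{equation}
Otherwise there are $t_k$ with $m(t_k)\ge\omega(t_k)>k\eps(t_k)+m(t_k)/2$. Then $t_k\to\infty$
and $\eps(t_k)/m(t_k)\to0$. So Lemma \ref{lem:blow} applies with $\kappa=0$ and gives
$\omega(t_k)/m(t_k)\to0$, a contradiction. Each of the rates $f=\eps$ and $f=m$ satisfies
$f(s)\min\{1,(s/t)^\nu\}\le f(t)$. Inserting \eqref{eq:half} in \eqref{eq:m} therefore gives
$m\le M\eps+m/2$. Hence $\omega\le m\le2M\eps$.

(iii) In view of (ii), either condition implies $\omega=O(\eps)$, so we take $m=\eps$. If
$\eta/\eps\to(n-1)\kappa/2$, Lemma \ref{lem:blow} applies to every sequence $t_k\to\infty$ and
gives the limit of $\Delta/\eps$. Conversely, assume that limit. The second differences of
$V_t(x)-\kappa(x^2-x)/2$ with step at most $1/2$ then tend to zero, uniformly for $x$ in bounded
sets. By \eqref{eq:subdiv} the same holds for steps up to $1$. Lemma \ref{lem:W} shows that
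$V_t(x)\to\kappa(x^2-x)/2$ locally uniformly. By \eqref{eq:lin} with $x=0$ and the moment bounds,
$\eta/\eps\to n\kappa v/2=(n-1)\kappa/2$.

(iv) Take $m=\eps$. Lemma \ref{lem:lin}(a),(c) and the polynomial bound on $V_t$ give
$\int V_t\,d\pi_{t,0}=\int V_t\,d\gamma+o(1)$. Since $\gamma$ has mean zero,
$\eps(t)\int V_t\,d\gamma=\E[r(t+\sigma Z_1)-r(t)]$. The assertion follows from \eqref{eq:lin}
and $e^\eta=1+\eta+O(\eps^2)$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th2}.} By Theorem \ref{th1}(ii),(iii), it is enough to prove
\eqref{eq:exp} for $F=G$ with remainder $O(\psi^{-N})$. We use Laplace's method. By
\eqref{eq:out} and \eqref{eq:edge},
\[
Q_G(t)=(h(t)\sigma)^{n-1}\int_{x\in D_t}\prod_{i<n}\frac{h(x_i)}{h(t)}
\exp\Big(\sum\psi(x_i)-n\psi(t)\Big)dz+O(e^{-c\psi(t)}).
\]
By \eqref{eq:gauss}, the region $|z|>\psi^{1/7}$ contributes $O(\exp(-c\psi^{2/7}))$ to the
integral. From \eqref{eq:sigma} we have $\lambda_k=O(\psi^{1-k/2})$ and
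$\tau=O(\psi^{1/2}/t)=O(\psi^{-1/2})$. For $|z|\le\psi^{1/7}$, Taylor's formula gives
\begin{align*}
\sum\psi(x_i)-n\psi(t)+\frac{|z|^2}2
&=\sum_{k=3}^{2N+1}\frac{\lambda_k}{k!}\sum_iz_i^k+O(\psi^{-N}|z|^{2N+2}),\\
\frac{h(x_i)}{h(t)}&=1-\tau\sum_{k=2}^{2N}\frac{\lambda_kz_i^{k-1}}{(k-1)!}+O(\psi^{-N}|z|^{2N}).
\end{align*}
The first expression is $O(|z|^3\psi^{-1/2})=o(1)$, so its exponential can be expanded. The
integrand becomes
\[
e^{-|z|^2/2}\Big\{\sum_{j<2N}P_j(z)+O\big(\psi^{-N}(1+|z|)^{C}\big)\Big\},
\]
where $P_j(Z)$ is the coefficient of $s^j$ in \eqref{eq:series}. The polynomial $P_j$ has the
parity of $j$ and coefficients $O(\psi^{-j/2})$. The odd terms integrate to zero, and the
expansion follows.

To find $B_1$, put $\Sigma_k=\sum Z_i^k$. Then
\[
P_2(Z)=\frac{\lambda_4\Sigma_4}{24}+\frac{\lambda_3^2\Sigma_3^2}{72}
-\frac{\tau\lambda_3Z_n\Sigma_3}{6}-\frac{\tau\lambda_3}2\sum_{i<n}Z_i^2
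+\tau^2\sum_{i<j<n}Z_iZ_j .
\]
Here $\E\Sigma_4=3(n-1)^2/n$, and $\E Z_n\Sigma_3=0$ by symmetry, since $\sum Z_i=0$. With
$c_{ij}=\E Z_iZ_j$ we have $\E\Sigma_3^2=\sum_{i,j}(9v^2c_{ij}+6c_{ij}^3)=6(n-1)(n-2)/n$. This
gives \eqref{eq:B1}. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor}.} For the model $at^\rho$,
\[
\sigma^2=\frac{t^{2-\rho}}{a\rho(1-\rho)},\qquad
\lambda_3^2=\frac{(2-\rho)^2}{\rho(1-\rho)at^\rho},\qquad
\lambda_4=-\frac{(2-\rho)(3-\rho)}{\rho(1-\rho)at^\rho},
\]
while $\tau\lambda_3$ and $\tau^2$ are $O(1/t)$. So $B_1=-\beta_n/(at^\rho)+O(1/t)$, and Theorem
\ref{th2} with $N=2$ applies. \qed

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Asmussen, S., Hashorva, E., Laub, P.J., Taimre, T. (2017). Tail asymptotics of light-tailed
Weibull-like sums. arXiv:1712.04070.

Balkema, A.A., Kl\"uppelberg, C., Resnick, S.I. (1993). Densities with Gaussian tails.
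\emph{Proc.\ London Math.\ Soc.} 66, 568--588.

Balkema, A.A., Kl\"uppelberg, C., Stadtm\"uller, U. (1995). Tauberian results for densities with
Gaussian tails. \emph{J.\ London Math.\ Soc.} 51, 383--400.

Barles, G., Perthame, B. (1987). Discontinuous solutions of deterministic optimal stopping time
problems. \emph{RAIRO Mod\'el.\ Math.\ Anal.\ Num\'er.} 21, 557--579.

Benoist, Y. (2022). Convolution and square in abelian groups I. arXiv:2205.08749.

Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge
University Press.

Caffarelli, L.A., Cabr\'e, X. (1995). \emph{Fully Nonlinear Elliptic Equations}. American
Mathematical Society.

Cline, D.B.H. (1986). Convolution tails, product tails and domains of attraction.
\emph{Probab.\ Theory Related Fields} 72, 529--557.

Cui, Z., Omey, E., Wang, W., Wang, Y. (2018). Asymptotics of convolution with the
semi-regular-variation tail and its application to risk. \emph{Extremes} 21; arXiv:1712.01459.

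Frisch, U., Sornette, D. (1997). Extreme deviations and applications. \emph{J.\ Phys.\ I France}
7, 1155--1171.

Hua, L., Joe, H. (2011). Second order regular variation and conditional tail expectation of
multiple risks. \emph{Insurance Math.\ Econom.} 49, 537--546.

Jensen, J.L. (1988). Uniform saddlepoint approximations. \emph{Adv.\ Appl.\ Probab.} 20,
622--634.

Peng, Z., Liao, X. (2015). Second-order asymptotics for convolution of distributions with light
tails. arXiv:1505.03768.

Rootz\'en, H. (1987). A ratio limit theorem for the tails of weighted sums. \emph{Ann.\ Probab.}
15, 728--747.

Simon, L. (1997). Schauder estimates by scaling. \emph{Calc.\ Var.\ Partial Differential
Equations} 5, 391--407.

Whitney, H. (1957). On functions with bounded $n$th differences. \emph{J.\ Math.\ Pures Appl.}
36, 67--95.

\endgroup
\end{document}
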